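# Generalized Nash equilibrium seeking for directed nonsmooth multi-cluster games: how smooth can an exact algorithm be?

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks how smooth the vector field of a generalized Nash equilibrium (GNE) seeking algorithm can be when nonsmooth payoffs are accessed only through proximal operators. The algorithms considered are deterministic, autonomous, and exact: they have equilibria, and every equilibrium gives the variational GNE. With one call of each operator per field evaluation, the field cannot be differentiable for all games, provided it is locally Lipschitz in the state and the returned vector. With two calls, it can be infinitely differentiable. A distributed algorithm of this kind is constructed for multi-cluster games with a smooth, Lipschitz, strongly monotone pseudo-gradient, convex nonsmooth payoffs in each cluster's own decision, Lipschitz convex inequality constraints, and a resource allocation constraint. If multipliers exist and one gain is small enough, the decisions converge from every initial state on any strongly connected digraph. Finally, every exact algorithm with boundedly many calls has a scalar two-player game on which its field is analytic near no equilibrium and, if continuously differentiable, is not exponentially stable. A one-call Lipschitz algorithm is exponentially stable on the same game.**

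***Index Terms*—Distributed GNE seeking, Multi-cluster games, Proximal operator, Smooth vector fields, Lower bounds**

## I. Introduction

This paper studies the regularity of continuous-time GNE seeking for nonsmooth multi-cluster games. Subgradient dynamics for these games are discontinuous and may chatter. Wei, Zeng, Fang, Ding, and Ding [1] removed the discontinuity by passing each nonsmooth function through its proximal operator. Their field is Lipschitz, and its equilibria carry no smoothing bias.

It is natural to ask whether this improvement can be continued, since linearization, backstepping, and high-order integration all use derivatives of the field. The answer turns out to depend on how many times each proximal operator is called.

### A. Literature review

*1) Nonsmooth Games and Proximal Dynamics:* A subgradient algorithm for nonsmooth multi-cluster games was given in [2]. Proximal dynamics were developed for optimization in [3], [4] and for directed multi-cluster games in [1]. These fields contain proximal maps directly, so they are Lipschitz but generally not differentiable. I know of no earlier exact autonomous algorithm, even a centralized one, that builds a differentiable field from proximal calls to arbitrary convex functions.

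*2) Smoothing:* Replacing a function by a fixed smooth approximation [5] generally moves the solution. For general Lipschitz functions, deterministic black-box smoothing also requires a number of calls that grows with the dimension [6]. The field constructed here preserves the solution without approximating the functions, and its number of calls is independent of the dimension.

*3) Impossibility Results:* Ryu [7] and Malitsky and Tam [8] bounded the memory of splittings assembled from resolvents by linear operations. Exactness and the one-call condition below are adapted from the fixed-point encodings and frugality of [7]. Muehlebach and Jordan [9] bounded the rates of continuous-time algorithms for smooth problems. These works do not address how smooth a field can be for nonsmooth data.

### B. Contribution

(i) Under Assumption 1, a distributed exact algorithm with a $C^\infty$ field is designed (Theorem 1). It calls each proximal operator twice, and its decisions converge globally for a small enough gain.

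(ii) Two calls are necessary. No exact one-call algorithm that is locally Lipschitz in the state and the returned vector is differentiable for all games (Theorem 2). Nonlinear rules and any finite number of auxiliary states are allowed.

(iii) With any bounded number of calls, there is a game on which a $C^k$ exact field has no local error bound of order $k$ (Theorem 3). On that game, analytic fields and exponentially stable $C^1$ fields are impossible. The order $k$ is sharp on the family of games used (Proposition 1).

The design combines several known ideas: Fitzpatrick's affine minorants [10], the separating half-spaces of projective splitting [11], Whitney's multiscale bump functions [12], consensus dynamics for set intersection [13], and leader-following estimation [14]. The multiplier-dependent proximal step comes from [1]. Theorem 3 uses a resisting oracle in the sense of [15].

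Section II collects preliminaries, and Section III states the problem. Sections IV and V present and analyze the algorithm. Section VI proves the impossibility results, and Section VII concludes.

## II. Mathematical Preliminaries

### A. Graph Theory

Let $a_{ii'}>0$ if player $i$ receives information from player $i'$, and $a_{ii'}=0$ otherwise. Let $L$ be the Laplacian. For a strongly connected digraph there is a positive vector $h$ with $h^TL=0$ and $\sum_ih_i=1$. With $H=\mathrm{diag}(h)$, the matrix $HL+L^TH$ is positive semidefinite. Moreover, $-L$ is Hurwitz on $h^\perp$, and $-(L+e_le_l^T)$ is Hurwitz for each coordinate vector $e_l$.

### B. Proximal Operator

For a proper closed convex $f$ and $\tau>0$,
$$a=\mathrm{prox}_{\tau f}[p]\iff p-a\in\tau\partial f(a).\tag{1}$$
This map is nonexpansive in $p$. If $g$ is convex and 1-Lipschitz, then $\mathrm{prox}_{\tau g}[p]$ is also 1-Lipschitz in $\tau\ge0$. Indeed, $p=a+\tau s$ with $s\in\partial g(a)$ and $\|s\|\le1$, and $a=\mathrm{prox}_{\tau'g}[a+\tau's]$. The indicator function and normal cone of a set $C$ are $\iota_C$ and $N_C$.

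### C. Smooth Functions

Put $\rho(s)=e^{-1/s}$ for $s>0$ and $\rho(s)=0$ otherwise. Then $\rho\in C^\infty$, and $\rho(s)\le\min\{1,s\}$ for $s\ge0$. Closed balls are written $B(\zeta,d)$.

For each $k\ge1$ and each dimension, there are a finite set $Y\subset B(0,1)$ and a constant $C_k$ such that every $C^k$ map $\Psi$ vanishing on $\zeta+dY$ satisfies
$$\sup_{B(\zeta,d)}\|\Psi\|\le C_kd^k\sup_{B(\zeta,d)}\|D^k\Psi\|.\tag{2}$$
To see this, choose $Y$ so that polynomials of degree less than $k$ are determined by their values on $Y$. Then apply Taylor's theorem and equivalence of norms.

The Łojasiewicz inequality [16] states the following. If $V$ is real analytic near a point of its zero set $Z$, then for some integer $k\ge1$ and some $C$,
$$\mathrm{dist}(\zeta,Z)^k\le C\|V(\zeta)\|\tag{3}$$
near that point. Inequality (3) is called an error bound of order $k$.

## III. Problem Statement

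There are $n$ players in clusters $\mathcal C_1,\dots,\mathcal C_m$. Cluster $j$ must agree on a decision $x_j\in\mathbb R^q$, and $x=\mathrm{col}(x_1,\dots,x_m)$. Player $i$ knows $f_i^1,f_i^2,g_i$, and the leader of cluster $j$ knows $r_j$. Cluster $j$ solves
$$\min_{x_j}\sum_{i\in\mathcal C_j}\big(f_i^1(x)+f_i^2(x_j)\big)\quad\text{s.t.}\quad\sum_{i\in\mathcal C_j}g_i(x_j)\le0,\quad\sum_{l=1}^m(x_l-r_l)=0.\tag{4}$$
This is the game of [1], written in the agreed decisions, with $f_i^2$ depending only on the decision of its own cluster.

For $i\in\mathcal C_j$, let $F^i(x)\in\mathbb R^{mq}$ have $j$-th block $\nabla_{x_j}f_i^1(x)$ and all other blocks zero. The pseudo-gradient is $F=\sum_iF^i$, with blocks $F_j$.

**Definition 1:** A profile $x$ is a *variational GNE* if there are $\omega\in\mathbb R_+^m$ and $v\in\mathbb R^q$ such that, for all $j$,
$$\begin{gathered}v\in F_j(x)+\sum_{i\in\mathcal C_j}\big(\partial f_i^2(x_j)+\omega_j\partial g_i(x_j)\big),\\ \sum_{i\in\mathcal C_j}g_i(x_j)\in N_{\mathbb R_+}(\omega_j),\qquad\sum_l(x_l-r_l)=0.\end{gathered}\tag{5}$$

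**Assumption 1:**

1. Each $F^i$ is $C^\infty$. The maps $F^i$ and $F$ are $K_0$-Lipschitz, and $F$ is $K_1$-strongly monotone.
2. Each $f_i^2$ is proper, closed, and convex. The $g_i$ are convex with a known common Lipschitz constant, normalized to 1.
3. The communication digraph of all players is strongly connected.
4. System (5) has a solution.

The variational GNE $x^*$ is then unique. Item 3 covers connected undirected clusters whose leaders form a strongly connected, weight-unbalanced digraph.

**Definition 2:** Fix the graph, the clusters, $q$, $K_0$, and $K_1$. A *$Q$-call algorithm* assigns to each game a system $\dot\zeta=V(\zeta)$ on a fixed Euclidean space, in which some fixed coordinates form the decision profile. A deterministic procedure computes $V(\zeta)$ with at most $Q$ proximal calls to each $f_i^2$ and each $g_i$. It has no other access to $f_i^2$. It may freely use the smooth payoffs, the $r_j$, and values of the $g_i$. The point and step of each call may depend arbitrarily on what it has already seen.

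The algorithm is *exact* if, for each game, $V$ has a zero and every zero has decision profile $x^*$. It is *regular* if, for each $i$ and with all data except $f_i^2$ fixed, $V$ is a locally Lipschitz function of $\zeta$ and the vectors returned by the calls to $f_i^2$.

**Remark 1:** The algorithm of [1] is regular and uses one call. Regularity does not require the call points for $f_i^2$ to vary continuously. Some restriction on access to the data is essential, since otherwise $\dot x=x^*-x$ would be admissible.

## IV. GNE Seeking Algorithm Design

The design turns each proximal call into a half-space containing all solutions. Only half-spaces generated at fixed grid points enter the field.

*1) Lifting.* Let $\xi=(x,\omega,v)$. Vectors $y\in\mathbb R^{mq}$ are identified with $(y,0,0)$, and $A_0(\xi)=F(x)$. Introduce $M=2n+m$ further operators, whose nonzero blocks are as follows:

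- For $i\in\mathcal C_j$, a payoff operator has $x_j$-block $\partial f_i^2(x_j)$.
- For $i\in\mathcal C_j$, a constraint operator has $x_j$-block $\omega_j\partial g_i(x_j)$ and $\omega_j$-block $-g_i(x_j)+N_{\mathbb R_+}(\omega_j)$.
- For the leader of cluster $j$, a resource operator has $x_j$-block $-v$ and $v$-block $x_j-r_j$.

Number them $A_1,\dots,A_M$, and let $\mathcal O_i$ index those owned by player $i$. All are monotone, and (5) reads $0\in\sum_{\nu=0}^MA_\nu(\xi)$.

Let $z=(\xi,u_1,\dots,u_M,s_1,\dots,s_M)\in\mathbb R^N$, where $u_\nu$ has the size of $\xi$ and $s_\nu$ is scalar. Put
$$u_0=-\sum_{\nu\ge1}u_\nu,\qquad s_0=-\sum_{\nu\ge1}s_\nu,\qquad\sigma_\nu(z)=\langle\xi,u_\nu\rangle-s_\nu.$$
Then $\sum_{\nu=0}^M\sigma_\nu=0$. The solutions of (5) are the $\xi$-components of
$$S=\{z: u_\nu\in A_\nu(\xi),\ \sigma_\nu(z)=0,\ \nu=0,\dots,M\}.$$

*2) Half-spaces.* A *probe* of $A_\nu$ at $z$ forms $\tilde\xi=\xi+u_\nu$ and returns a pair $(\hat\xi,\hat u)$. For a payoff or resource operator,
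$$\hat\xi=(I+A_\nu)^{-1}\tilde\xi,\qquad\hat u=\tilde\xi-\hat\xi.\tag{6}$$
For a constraint operator, $\hat\xi$ agrees with $\tilde\xi$ except in two blocks:
$$\begin{gathered}\hat\omega_j=\max\{0,\tilde\omega_j+g_i(x_j)\},\qquad\hat x_j=\mathrm{prox}_{\hat\omega_jg_i}[\tilde x_j],\\ \hat u=\tilde\xi-\hat\xi+\big(g_i(x_j)-g_i(\hat x_j)\big)e_{\omega_j}.\end{gathered}\tag{7}$$
A probe uses at most one proximal call. If $(\hat\xi,\hat u)$ is returned at $p\in\mathbb R^N$, define
$$\ell_{\nu,p}(z)=\frac{\sigma_\nu(z)+\langle\xi-\hat\xi,\hat u-u_\nu\rangle}{100\,(1+\|p\|^2+\|\hat\xi\|^2+\|\hat u\|^2)},\qquad c_\nu(p)=\ell_{\nu,p}(p).\tag{8}$$

For the smooth part, let $y$ be an estimate of $F(x)$ and let $\beta=K_1/(4K_0^2)$. Let $G(z,y)\in\mathbb R^N$ have $\xi$-block $y$, every $u_\nu$-block equal to $-\xi-2\beta(u_0-y)$, and every $s_\nu$-entry equal to 1. Set
$$c_0(z,y)=\sigma_0(z)+\beta\|u_0-y\|^2,\qquad U_0(z,y)=-\rho(c_0)\,G/\|G\|^2.\tag{9}$$

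*3) Grids and phases.* For $k\ge1$, let $\delta_k=2^{-k}/N$. The hyperplanes $z_l\in k\sqrt2+\delta_k\mathbb Z$ divide $\mathbb R^N$ into half-open cubes. The center $p_k(z)$ of the cube containing $z$ satisfies $\|z-p_k(z)\|\le2^{-k-1}$.

On the circle $\mathbb T=\mathbb R/(2N+11)\mathbb Z$, let $I_k$ be the arc $(2k-1,2k+1)$. Define
$$\varphi_k(z,\theta)=\rho\big(1-\mathrm{dist}_{\mathbb T}(\theta,2k)^2\big)\prod_{l=1}^N\rho\Big(\sin^2\frac{\pi(z_l-k\sqrt2)}{\delta_k}\Big).$$
This function is positive exactly when $\theta\in I_k$ and $z$ is interior to its cube. With $b=2^{N+3}$, let
$$\psi(s)=\frac{\rho(s-1)}{\rho(s-1)+\rho(b-s)},\qquad\psi_{\nu,k}(z)=\psi\big(2^kc_\nu(p_k(z))\big).$$
Thus $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[b,\infty)$, and $0<\psi<1$ in between. For $\nu\ge1$, put
$$\begin{aligned}R_\nu(z,\theta)&=\sum_{k\ge1}2^{-k^2}\varphi_k\,\psi_{\nu,k},\\ U_\nu(z,\theta)&=-\sum_{k\ge1}2^{-k^2}\varphi_k\,\psi_{\nu,k}(1-\psi_{\nu,k})\,\nabla\ell_{\nu,p_k(z)}.\end{aligned}\tag{10}$$

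*4) Algorithm.* Player $i$ stores a copy $z^i$ of $z$, estimates $y^{i,l}$ of $F^l$ for $l=1,\dots,n$, and phases $\theta_\nu$ for $\nu\in\mathcal O_i$. Its action is its cluster's block of $x^i$. The dynamics are
$$\begin{aligned}\dot z^i&=-\sum_{i'}a_{ii'}(z^i-z^{i'})+\alpha\Big[U_0\Big(z^i,\sum_ly^{i,l}\Big)+\sum_{\nu\in\mathcal O_i}U_\nu(z^i,\theta_\nu)\Big],\\ \dot\theta_\nu&=R_\nu(z^i,\theta_\nu),\qquad\nu\in\mathcal O_i,\\ \dot y^{i,l}&=-\sum_{i'}a_{ii'}(y^{i,l}-y^{i',l})-\mathbf 1_{\{i=l\}}\big(y^{i,i}-F^i(x^i)\big).\end{aligned}\tag{11}$$
For the purposes of Definition 2, the phases are real variables that enter periodically.

**Remark 2:** Formula (10) refers to infinitely many grid points. A first probe at $z$ determines all terms but at most one, and a second probe supplies that term. The first answer does not appear in (10), so its nonsmoothness never reaches the field. When $z$ lies on a face of the active grid, the phase moves on to another grid.

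## V. Convergence Result

**Lemma 1:** Under Assumption 1, the following hold.

1. For $\nu\ge1$, $\ell_{\nu,p}$ is affine, $0<\|\nabla\ell_{\nu,p}\|\le1$, and $\ell_{\nu,p}\le0$ on $S$.
2. For $\nu\ge1$, $c_\nu$ is 1-Lipschitz and $|c_\nu|\le1$.
3. $z\in S$ if and only if $c_0(z,F(x))\le0$ and $c_\nu(z)\le0$ for all $\nu\ge1$.

*Proof:* By (1), every probe satisfies $\hat u\in A_\nu(\hat\xi)$. In case (7) this also uses $\tilde\omega_j+g_i(x_j)-\hat\omega_j\in N_{\mathbb R_+}(\hat\omega_j)$. The numerator of (8) equals
$$\langle\xi,\hat u\rangle+\langle\hat\xi,u_\nu\rangle-\langle\hat\xi,\hat u\rangle-s_\nu.$$
Item 1 follows from this expression and the monotonicity of $A_\nu$.

By Section II-B, $\hat\xi$ is 5-Lipschitz and $\hat u$ is 13-Lipschitz in $p$. Hence $P=(p,\hat\xi,\hat u)$ is 14-Lipschitz. At $z=p$ the numerator is a polynomial in $P$, with modulus at most $\|P\|^2+\|P\|$ and gradient norm at most $2\|P\|+1$. Its quotient by $1+\|P\|^2$ is bounded by 2 and is 4-Lipschitz. This proves item 2.

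A probe at $z$ satisfies
$$\langle\xi-\hat\xi,\hat u-u_\nu\rangle\ge\tfrac12\|\xi-\hat\xi\|^2.$$
Indeed, the left side equals $\|\xi-\hat\xi\|^2$ in case (6). In case (7) it differs from that value by at most $|\omega_j-\hat\omega_j|\,\|x_j-\hat x_j\|$. In both cases, $\hat\xi=\xi$ implies $\hat u=u_\nu$.

Suppose the inequalities in item 3 hold. Add $c_0$ to the numerators of the $c_\nu$ and use $\sum_\nu\sigma_\nu=0$ to get
$$\beta\|u_0-F(x)\|^2+\tfrac12\sum_{\nu\ge1}\|\xi-\hat\xi_\nu\|^2\le0.$$
Thus $u_\nu\in A_\nu(\xi)$ for every $\nu$. The inequalities reduce to $\sigma_\nu\le0$, so all $\sigma_\nu$ vanish and $z\in S$. The converse follows from item 1 and (9). ■

**Lemma 2:** Under Assumption 1, the following hold for each $\nu\ge1$.

1. $R_\nu$ and $U_\nu$ are $C^\infty$.
2. They can be evaluated together with two probes, by a rule that is locally Lipschitz in $(z,\theta)$ and the returned vectors.
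3. $\langle U_\nu,z-z^*\rangle\le-\|U_\nu\|^2$ for all $z^*\in S$.
4. If $c_\nu(z)\le0$, both vanish for every $\theta$. If $c_\nu(z)>0$, then $R_\nu>0$ for every $\theta$ and $U_\nu\ne0$ for some $\theta$.

*Proof:* The index $\nu$ is omitted.

(1) The $k$-th term of either series is $2^{-k^2}\varphi_k$ times a quantity of norm at most 1 that is constant on each cube. All derivatives of $\varphi_k$ vanish on the faces, so the term is $C^\infty$. Its derivatives of order $r$ are $O(2^{kr-k^2})$. Both series therefore converge uniformly with all derivatives.

(2) By Lemma 1,
$$|2^kc(p_k(z))-2^kc(z)|\le\tfrac12.\tag{12}$$
The first probe gives $c(z)$. If $2^kc(z)\le\frac12$, then $\psi_k=0$. If $2^kc(z)\ge b+\frac12$, then $\psi_k=1$. Call the remaining indices undecided.

Since $2b+1<2^{N+5}$, two undecided indices differ by at most $N+4$, so their arcs are disjoint. Hence at most one undecided $k$ has $\theta\in I_k$. The second probe is made at this $p_k(z)$, or anywhere if there is no such $k$. All terms of (10) are now known, and $U$ has at most one nonzero term.

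To obtain a Lipschitz rule, compute every term as if the second proximal answer had been returned at its own point $p_k(z)$. Before applying $\psi$, clip the resulting value of $c(p_k(z))$ to the interval of radius $2^{-k-1}$ about $c(z)$. Decided indices then receive the correct $\psi_k$, and the probed index is unaffected by (12). The other undecided indices have $\varphi_k=0$. The $k$-th term of this rule has Lipschitz constant $O(2^{k-k^2})$, and these constants are summable.

(3) Suppose $U=-\lambda\nabla\ell_{p_k}\ne0$. Then $0<\lambda\le2^{-k-1}$ and $c(p_k)>2^{-k}$, so $\ell_{p_k}(z)\ge2^{-k-1}$. Consequently,
$$\langle U,z-z^*\rangle=-\lambda\big(\ell_{p_k}(z)-\ell_{p_k}(z^*)\big)\le-\lambda^2\le-\|U\|^2.$$

(4) If $c(z)\le0$, every $\psi_k$ vanishes by (12). Let $c(z)>0$. Since $\sqrt2$ is irrational, each coordinate of $z$ belongs to at most one of the sets $k\sqrt2+\delta_k\mathbb Z$. Thus $z$ lies on a face for at most $N$ values of $k$.

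The length of $\mathbb T$ is odd, so the centers $2k$ run periodically through all integer residues. Every $\theta$ therefore lies in infinitely many $I_k$. Since $\psi_k=1$ for large $k$, it follows that $R(z,\theta)>0$.

Finally, exactly $N+1$ indices $k\ge1$ satisfy $2\le2^kc(z)<2^{N+2}$. All of them have $0<\psi_k<1$ by (12). For at least one, $z$ is interior to its cube, and then $U(z,2k)\ne0$. ■

**Lemma 3:** Under Assumption 1, for all $z$, $y$, and $z^*\in S$,
$$\langle U_0(z,y),z-z^*\rangle\le-\|U_0\|^2+\|y-F(x)\|^2/K_1.$$

*Proof:* For fixed $(z,y)$, the function
$$\chi(z')=\langle\xi',y\rangle+\langle\xi,u_0'-y\rangle-s_0'+\beta\|u_0'-y\|^2$$
is convex, with value $c_0$ and gradient $G$ at $z'=z$. Put $\varepsilon=\|y-F(x)\|$ and $d=\|x-x^*\|$. Since $K_1\le K_0$,
$$\begin{aligned}\chi(z^*)&=-\langle x-x^*,y-F(x^*)\rangle+\beta\|y-F(x^*)\|^2\\&\le-\tfrac12K_1d^2+\varepsilon d+2\beta\varepsilon^2\le\varepsilon^2/K_1.\end{aligned}$$
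Convexity gives $\langle G,z-z^*\rangle\ge c_0-\varepsilon^2/K_1$. Multiply by $-\rho(c_0)/\|G\|^2$, and use $c_0\rho(c_0)\ge\rho(c_0)^2$, $\rho\le1$, and $\|G\|\ge1$. ■

**Theorem 1:** Let Assumption 1 hold. There is $\alpha^*>0$, depending only on the graph, $K_0$, and $K_1$, such that the following hold for $0<\alpha<\alpha^*$.

1. Algorithm (11) is a regular two-call algorithm with a $C^\infty$ field.
2. It is exact. Its equilibria are the states with all $z^i$ equal to one point of $S$, $y^{i,l}=F^l(x^*)$, and arbitrary phases. Each such torus of equilibria is Lyapunov stable.
3. From every initial state, all $z^i(t)$ converge to one point of $S$. In particular, $x^i(t)\to x^*$ for every player.

*Proof:* Item 1 follows from Lemma 2 and (9). Lemmas 1 and 2 show that the states listed in item 2 are equilibria.

Let $\bar z=\sum_ih_iz^i$. Let $E_z$ collect the errors $z^i-\bar z$, let $E_l$ collect the errors $y^{i,l}-F^l(\bar x)$, and put $E=(E_z,E_1,\dots,E_n)$. Let $\mathbf U$ stack the individual terms $U_0$ and $U_\nu$ of all players. Since $\dot{\bar z}=O(\alpha\|\mathbf U\|)$,
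$$\dot E_z=-LE_z+O(\alpha\|\mathbf U\|),\qquad\dot E_l=-(L+e_le_l^T)E_l+O(\|E_z\|+\alpha\|\mathbf U\|).$$
The matrices act blockwise, and the constants depend only on the graph and $K_0$.

The linear parts are Hurwitz on the relevant spaces. Add their quadratic Lyapunov functions, with a large weight on the first. By Young's inequality, a multiple $\mathcal P$ of the sum satisfies
$$\dot{\mathcal P}\le-\|E\|^2+\kappa_1\alpha^2\|\mathbf U\|^2.$$
Also, $\|\sum_ly^{i,l}-F(x^i)\|^2\le\kappa_2\|E\|^2$ for every $i$. Here $\kappa_1,\kappa_2>0$ depend only on the graph and $K_0$.

For $z^*\in S$, take
$$\mathcal V=\tfrac12\sum_ih_i\|z^i-z^*\|^2+\mathcal P(E).$$
Lemmas 2 and 3, together with $HL+L^TH\succeq0$, give
$$\dot{\mathcal V}\le-\alpha(h_{\min}-\kappa_1\alpha)\|\mathbf U\|^2-(1-\alpha\kappa_2/K_1)\|E\|^2.\tag{13}$$
Set $\alpha^*=\min\{h_{\min}/\kappa_1,\,K_1/\kappa_2\}$. The function $\mathcal V$ is positive definite and radially unbounded in the variables other than the phases. Thus the torus over $z^*$ is stable, and every trajectory is precompact when the phases are taken in $\mathbb T$.

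Consider a solution along which $\dot{\mathcal V}\equiv0$. By (13), $E=0$ and $\mathbf U=0$, so all $z^i$ equal one constant $z$. From $U_0=0$ it follows that $c_0(z,F(x))\le0$. If some $c_\nu(z)$ were positive, then $R_\nu(z,\cdot)$ would have a positive minimum on $\mathbb T$. The phase would traverse the circle and reach a point where $U_\nu\ne0$, a contradiction. Hence $z\in S$ by Lemma 1.

This applies to every equilibrium, which completes item 2. By the invariance principle, every trajectory has a limit point of the listed form. Choose its $z$-component as $z^*$. Then $\mathcal V$ is nonincreasing and tends to zero along a sequence, so $\mathcal V\to0$. ■

**Remark 3:** Theorem 1 concerns attainable regularity, and no rate is claimed. The weights in (10) are very small, each player stores the whole lifted vector, and the phases need not converge. Only proximal calls are counted, so summing the explicit bump functions in $R_\nu$ is treated as free.

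## VI. Impossibility Results

Let $\Gamma(f_1,f_2)$ be the game with two one-player clusters, $q=1$, $f_j^1=x_j^2/4$, $f_j^2=f_j$, $g_j\equiv-1$, and $r_j=0$. Conditions (5) become
$$x_1+x_2=0,\qquad v\in x_j/2+\partial f_j(x_j),\quad j=1,2.\tag{14}$$
They are solvable whenever one $f_j$ is finite-valued. These games embed in every format with $m\ge2$: share the quadratic payoff within each cluster, and fix the extra coordinates and clusters at zero by indicator functions.

### A. One Call

**Theorem 2:** For every regular exact one-call algorithm, there is a game $\Gamma(f,\exp)$ whose field is not everywhere differentiable. The function $f$ can be taken to be linear plus the indicator of a closed interval, possibly a point or $\mathbb R$.

*Proof:* With the other data fixed, the field has the form
$$V_f(\zeta)=\Phi\big(\zeta,\mathrm{prox}_{\tau(\zeta)f}[p(\zeta)]\big),$$
where $\Phi$ is locally Lipschitz, and $p$ and $\tau>0$ are arbitrary. Suppose every such $V_f$ is differentiable. Taking $f=\iota_{\{a\}}$ shows that each $\Phi(\cdot,a)$ is differentiable.

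*Step 1: For every $\zeta_0$, $\Phi$ is differentiable at $(\zeta_0,a)$ for almost all $a$.* Let $D(a)$ be the derivative of $\Phi(\cdot,a)$ at $\zeta_0$. By the theorems of Egorov and Lusin, almost all of $\mathbb R$ is covered by countably many compact sets $K$ on which $D$ is continuous and
$$\Phi(\zeta_0+\Delta,a)=\Phi(\zeta_0,a)+D(a)\Delta+o(\|\Delta\|)$$
holds uniformly in $a$.

Almost every $a$ is a density point of such a set $K\ni a$ at which $\Phi(\zeta_0,\cdot)$ has a derivative $\Phi_a$. For small $s$, choose $s'$ with $a+s'\in K$ and $s'-s=o(|s|)$. Replacing $s$ by $s'$ changes $\Phi$ by $o(|s|)$, by Lipschitz continuity. Therefore
$$\Phi(\zeta_0+\Delta,a+s)=\Phi(\zeta_0,a)+D(a)\Delta+\Phi_as+o(\|\Delta\|+|s|).\tag{15}$$

*Step 2: The call is locally constant wherever its answer matters.* Let $O$ be the open set of states at which $\Phi(\zeta,\cdot)$ is nonconstant, and fix $\zeta_0\in O$. By absolute continuity, (15) holds with $\Phi_a\ne0$ for a set of $a$ of positive measure. For such an $a$, put
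$$c=\frac{p(\zeta_0)-a}{\tau(\zeta_0)},\qquad\mu(\zeta)=p(\zeta)-c\tau(\zeta)-a,$$
so that $\mu(\zeta_0)=0$. Choose $\epsilon>0$ such that the remainder in (15) is at most $\frac12\|\Phi_a\|(\|\Delta\|+|s|)$ whenever $\|\Delta\|,|s|\le\epsilon$.

For $f(x)=cx+\iota_{[a,a+\epsilon]}(x)$, the answer is $a+s(\zeta)$, where $s=\min\{\epsilon,\max\{0,\mu\}\}$. Differentiability of $V_f$ and (15) first give $s(\zeta_0+\Delta)=O(\|\Delta\|)$. The remainder is then $o(\|\Delta\|)$, so $s$ is differentiable at $\zeta_0$. Since $s$ has a minimum there, $\max\{0,\mu\}=o(\|\Delta\|)$.

The interval $[a-\epsilon,a]$ gives the same estimate for $\max\{0,-\mu\}$. Thus $p-c\tau$ has derivative zero at $\zeta_0$. Two choices of $a$ give two values of $c$, so both $p$ and $\tau$ have derivative zero. This holds throughout $O$, and therefore $(p,\tau)$ takes only countably many values on $O$.

*Step 3: Countably many calls cannot certify every solution.* For $t\in\mathbb R$ and $f(x)=(e^{-t}-t)x$, equation (14) gives $x_1^*=t$. A call $(p,\tau)$ returns $p-\tau(e^{-t}-t)$. By strict convexity of $e^{-t}$, this equals $t$ for at most two values of $t$. Choose $t$ such that no call made on $O$ returns $t$, and let $\zeta^*$ be an equilibrium for this game.

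If $\zeta^*\in O$, let $a\ne t$ be the answer returned there. Otherwise, take any $a\ne t$. In both cases $\Phi(\zeta^*,a)=0$, so $\zeta^*$ is also an equilibrium for $f=\iota_{\{a\}}$. That game has $x_1^*=a$, which contradicts exactness. ■

### B. Boundedly Many Calls

Start with the square $[-1,1]^2$ in the $(x,v)$-plane. A square with center $o$ and half-side $r$ has four children, with centers $o+(\pm r/4,\pm r/4)$ and half-side $r/8$. A word $w\in\mathcal W=\{1,2,3,4\}^{\mathbb N}$ selects nested squares that shrink to a point $(x_w,v_w)$. A *cylinder of depth $l$* consists of all words with a given prefix of length $l$.

Join the southwest corners of consecutive squares by segments, and do the same for the northeast corners. Add the limit point, and continue along $v=x$ for $|x|\ge1$. This gives the graph of an increasing function $\gamma_w^+$. The other two corners and the line $v=-x$ similarly give a decreasing function $\gamma_w^-$.

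Each segment has width and height in $\{5r/8,9r/8\}$, so all slopes have modulus in $[5/9,9/5]$. Hence
$$f_1'(x)=\gamma_w^+(x)-x/2,\qquad f_2'(x)=\gamma_w^-(-x)-x/2$$
define convex functions. Call the resulting game $\Gamma_w$. By (14), its variational GNE is $(x_w,-x_w)$.

**Lemma 4:** Let $V_w$ be the field of a $Q$-call algorithm on $\Gamma_w$. For each state $\zeta$, every cylinder has a subcylinder $2Q$ levels deeper on which $V_w(\zeta)$ is independent of $w$.

*Proof:* By (1), a call to $f_1$ or $f_2$ locates the unique intersection of the corresponding graph with a line specified by the call. The four children of a square lie in different open quadrants about its center, so the line misses at least one child. All words selecting that child have the same graphs outside it, and therefore give the same answer. Repeat this for the at most $2Q$ calls. ■

**Theorem 3:** Consider any $Q$-call algorithm, regular or not, that is exact on the games $\Gamma_w$. For a residual, hence nonempty, set of words $w$, the following hold at every point $\zeta^*$ of the equilibrium set $Z$.

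1. If $V_w$ is $C^k$ near $\zeta^*$ for an integer $k\ge1$, then no error bound (3) of order $k$ holds near $\zeta^*$.
2. $V_w$ is not real analytic near $\zeta^*$.
3. If $V_w$ is $C^1$ near $\zeta^*$, then there are no $C,c>0$ such that $\mathrm{dist}(\zeta(t),Z)\le Ce^{-ct}\mathrm{dist}(\zeta(0),Z)$ for all solutions starting near $\zeta^*$.

*Proof:* (1) Fix integers $k,C\ge1$, a rational point $\zeta_0$, and a rational $d_0>0$. Consider the words for which $V_w$ has a zero in $B(\zeta_0,d_0)$, and is $C^k$ and satisfies (3) on $B(\zeta_0,2d_0)$. These countably many sets cover all words violating item 1.

With $Y$ and $C_k$ from (2), put $T=2Q|Y|$ and $\lambda=8^{-T}/2$. Choose $\eta>0$ with $CC_k\eta<\lambda^k$. Continuous maps on a closed ball form a separable space. Each of the above sets is therefore a countable union of sets $\Sigma$ such that
$$\sup_{B(\zeta_0,2d_0)}\|D^kV_w-D^kV_{w'}\|\le\eta\qquad\text{for all }w,w'\in\Sigma.$$
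By Baire's theorem, it suffices to show that each $\Sigma$ is nowhere dense.

Suppose $\Sigma$ is dense in a cylinder $\mathcal W_0$ of depth $l_0$, and put $d_j=\lambda^jd_0$. We construct nested cylinders $\mathcal W_j$ of depth $l_0+jT$ and points $\zeta_j$ with $\|\zeta_{j+1}-\zeta_j\|\le d_j$, such that
$$V_w\text{ has a zero in }B(\zeta_j,d_j)\text{ for every }w\in\Sigma\cap\mathcal W_j.\tag{16}$$
All these balls lie in $B(\zeta_0,2d_0)$, and (16) holds for $j=0$.

Given stage $j$, apply Lemma 4 at each point of $\zeta_j+d_jY$. This yields a cylinder $\mathcal W_{j+1}$ on which the values of $V_w$ at those points are independent of $w$. Choose $w'\in\Sigma\cap\mathcal W_{j+1}$, and let $\zeta_{j+1}\in B(\zeta_j,d_j)$ be a zero of $V_{w'}$. For any $w\in\Sigma\cap\mathcal W_{j+1}$, applying (2) to $V_w-V_{w'}$ gives
$$\|V_w(\zeta_{j+1})\|\le C_k\eta d_j^k.$$
By (3), $V_w$ has a zero within distance $\lambda d_j$ of $\zeta_{j+1}$. This completes the induction.

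By exactness and (16), the numbers $x_w$ with $w\in\Sigma\cap\mathcal W_j$ differ by at most $2d_j$. By density, this set contains words in both a left child and a right child, whose solutions differ by at least $8^{-l_0-jT}/4$. Hence $8^{-l_0}/4\le2^{1-j}d_0$ for every $j$, which is impossible.

(2) This follows from item 1 and the Łojasiewicz inequality.

(3) Suppose the estimate holds, and choose $t_0>0$ with $Ce^{-ct_0}\le\frac12$. Solutions starting close enough to $\zeta^*$ remain until time $t_0$ in a ball where $V_w$ has a Lipschitz constant $\Lambda$. The triangle inequality and Grönwall's inequality give
$$\tfrac12\mathrm{dist}(\zeta(0),Z)\le\|\zeta(t_0)-\zeta(0)\|\le t_0e^{\Lambda t_0}\|V_w(\zeta(0))\|.$$
This contradicts item 1 with $k=1$. ■

The next result shows that the obstruction comes from smoothness, since the games themselves are well conditioned.

**Proposition 1:** The following hold on the family $\Gamma_w$.

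1. A one-call Lipschitz exact algorithm is globally exponentially stable.
2. For every integer $k\ge1$ and every $\epsilon>0$, a $C^k$ exact algorithm with boundedly many calls has an error bound of order $k+\epsilon$. Its error is $O(t^{-1/(k-1+\epsilon)})$.

*Proof:* (1) Put $J_j(y)=\mathrm{prox}_{2f_j/3}[2y/3]$. Consider the following flow of Peaceman–Rachford type [17] in $\zeta=(x_1,x_2,y_1,y_2)$:
$$\dot x_j=J_j(y_j)-x_j,\qquad\dot y_j=y_{3-j}-2J_{3-j}(y_{3-j})-y_j.$$
Its equilibria satisfy (14) with $v=y_j-x_j$. The slopes of $J_j$ lie in $[5/14,9/14]$, so $I-2J_j$ is $2/7$-Lipschitz. Thus the field $W$ has a unique zero $\zeta^*$ and is 2-Lipschitz. With $r=\|\zeta-\zeta^*\|$,
$$\langle W(\zeta),\zeta-\zeta^*\rangle\le-\big(\tfrac57-\tfrac9{28}\big)r^2\le-r^2/3.$$

(2) Choose a smooth $\chi\ge0$, supported in $B(0,1/100)$, whose translates by a lattice $\mathcal L\subset\mathbb R^4$ sum to one. Define
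$$V(\zeta)=\sum_{l,p}2^{-l(k-1+\epsilon)}\chi\big(2^l(\zeta-p)\big)W(p),$$
where the sum is over $l\in\mathbb Z$ and $p\in2^{-l}\mathcal L$ with $\frac12\le2^l\|W(p)\|\le4$.

For a nonzero term, $\|W(p)-W(\zeta)\|\le2^{-l}/50$, and hence $0.24\le2^lr\le13$. One evaluation of $W(\zeta)$ therefore leaves boundedly many candidate terms. Away from $\zeta^*$ the sum is locally finite, and its derivatives of order $i\le k$ are $O(r^{k+\epsilon-i})$. Since $V(\zeta^*)=0$, the field is $C^k$.

Each nonzero term also has $\|W(p)-W(\zeta)\|\le r/12$, so $\langle W(p),\zeta-\zeta^*\rangle\le-r^2/4$. At the scale with $1\le2^l\|W(\zeta)\|<2$, every $p$ whose bump is nonzero at $\zeta$ is included. Therefore $\langle V,\zeta-\zeta^*\rangle\le-cr^{k+1+\epsilon}$ for some $c>0$. This gives exactness, the error bound, and the rate. ■

## VII. Conclusion

This paper determined how smooth an exact proximal algorithm for nonsmooth multi-cluster games can be. Among regular algorithms, one call per function cannot guarantee a differentiable field. Under Assumption 1, two calls give a distributed $C^\infty$ field whose decisions converge globally. No bounded number of calls guarantees an analytic field, or a $C^1$ field with exponential stability, even on well-conditioned scalar games. It remains open how fast individual trajectories of a $C^\infty$ algorithm can converge, and whether each player's memory can be made independent of the network size.

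## References

[1] Y. Wei, X. Zeng, H. Fang, Y. Ding, and S. Ding, "Generalized Nash equilibrium seeking for directed nonsmooth multi-cluster games via a distributed Lipschitz algorithm."

[2] X. Zeng, J. Chen, S. Liang, and Y. Hong, "Generalized Nash equilibrium seeking strategy for distributed nonsmooth multi-cluster game," *Automatica*, vol. 103, 2019.

[3] Y. Wei, H. Fang, X. Zeng, J. Chen, and P. Pardalos, "A smooth double proximal primal-dual algorithm for a class of distributed nonsmooth optimization problems," *IEEE Trans. Autom. Control*, vol. 65, no. 4, 2020.

[4] N. K. Dhingra, S. Z. Khong, and M. R. Jovanović, "The proximal augmented Lagrangian method for nonsmooth composite optimization," *IEEE Trans. Autom. Control*, vol. 64, no. 7, 2019.

[5] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[6] G. Kornowski, "The exponential price of determinism in nonsmooth nonconvex optimization," arXiv:2609.23837, 2026.

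[7] E. K. Ryu, "Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting," *Math. Program.*, vol. 182, 2020.

[8] Y. Malitsky and M. K. Tam, "Resolvent splitting for sums of monotone operators with minimal lifting," *Math. Program.*, vol. 201, 2023.

[9] M. Muehlebach and M. I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," arXiv:2002.03546, 2020.

[10] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 20, 1988.

[11] J. Eckstein and B. F. Svaiter, "General projective splitting methods for sums of maximal monotone operators," *SIAM J. Control Optim.*, vol. 48, no. 2, 2009.

[12] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, 1934.

[13] G. Shi, K. H. Johansson, and Y. Hong, "Reaching an optimal consensus: Dynamical systems that compute intersections of convex sets," *IEEE Trans. Autom. Control*, vol. 58, no. 3, 2013.

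[14] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, vol. 62, no. 9, 2017.

[15] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[17] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, no. 6, 1979.
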